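# Error Floors of Width-Limited Federated Learning over Deep ℓ₁-Normalized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how accurately a wide, deep network can be learned by devices that run only a narrow slice of it. We consider binary classification with a convex loss that is smooth on the output range, and networks whose neurons have incoming weights of ℓ₁ norm at most one. A device sees each sample only through its label and $m$ neurons of a fixed bottom layer. The *error floor* is the worst-case excess risk of the best protocol when samples, communication and server computation are unlimited. For a fixed number $L$ of hidden ReLU layers, we prove that the floor is $\Theta((\log\log m)^{L-1}/m)$. For growing depth, it is $m^{-1+o(1)}$ if and only if $L=o(\log m)$. The cost of depth is governed by the behavior of the activation on matrices. For any 1-Lipschitz activation followed by one ReLU layer, the floor equals the activation's operator modulus of continuity at $1/m$, up to constant factors and an additive $O(1/m)$. For tanh networks, it is $O(1/m)$ at every depth. The results are information-theoretic, and the protocol that attains them is not efficient.

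## I. Introduction

Federated learning (FL) involves devices with very different energy budgets. Slimmable neural networks [2] suit this setting, since one set of weights can be executed at several widths. Baek *et al.* [1] combined the two ideas in SlimFL, which trains nested widths jointly and uploads them by superposition coding.

Two features of SlimFL leave its motivating question open. Every device still executes the full width during training. In addition, the convergence theorem concerns an objective that is defined through the algorithm's own updates and assumed to be strongly convex. One would like to know how much accuracy the *full* deep network must lose when devices can afford only width $m$, whatever the training algorithm.

There is reason to hope for a small loss. Sampling $m$ inputs of a ReLU can bias its output by order $m^{-1/2}$, but the server need not accept this bias. From many narrow views it can recover the expectation of any polynomial of degree $m$, and such a polynomial approximates one ReLU within $O(1/m)$. There is also reason to fear depth. Degrees multiply under composition, so approximating $L$ layers one at a time gives only $O(m^{-1/L})$.

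We determine the true cost, and trace it to a matrix phenomenon. To illustrate, split the bottom neurons into groups, let group $i$ have mean activation $\tau_i$, and let the next layer average the values $\sigma(\tau_i)$. Draw the $\tau_i$ from the spectral measure of a Hermitian matrix $A+tH$ at a unit vector $v$. The probability of anything a width-$m$ device observes is then a polynomial of degree at most $m$ in $t$. The full network, however, computes $\langle v,\sigma(A+tH)v\rangle$. For ReLU, this can change faster than any fixed multiple of $t$. We show that the effect compounds across layers and that nothing worse can happen.

Our contributions are as follows. All concern the model of Sec. III: an ℓ₁-normalized network on a fixed bottom layer, at most $m$ bottom neurons observed per sample, a smooth convex loss, worst-case data and unlimited samples.

1. For $1\le L\le\frac12\log m$ hidden ReLU layers, the floor is $\frac1m\big[\Theta(\log\frac{\log m}{L})\big]^{L-1}$, up to a factor depending only on the loss. The critical depth is logarithmic (see **Theorem 1**).
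2. For an arbitrary 1-Lipschitz activation followed by one ReLU layer, the floor is characterized by the operator modulus of continuity (see **Theorem 2(a)**).
3. For tanh and similar activations, the floor is $O(1/m)$ independently of depth (see **Theorem 2(b)**).
4. Under non-IID data, full-width devices cannot remove the share of the floor due to narrow ones (see **Proposition 1**).

The case $L=1$ is essentially classical approximation theory. The new content is $L\ge2$.

## II. Related Work

### A. Multi-Width Networks and Sub-Model FL

HeteroFL [3], FjORD [4] and FedRolex [5] assign narrow sub-models to weak devices. Analyses of sub-model training typically show that a particular algorithm converges to a neighborhood of a solution. Liao and Kyrillidis [6] treat shallow networks, and Shulgin and Richtárik [7] identify an irreducible bias on quadratics. For deep normalized networks, the path sampling of Barron and Klusowski [8] gives approximation error of order $L/\sqrt m$. Our lower bounds apply to every protocol in the model, and our upper bounds are almost quadratically smaller than the sampling rate when $L=o(\log m)$.

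### B. Learning from Few Attributes

Our access model is limited attribute observation [9], with bottom neurons as attributes. Bullins, Hazan and Koren [10] showed that it imposes a precision limit on linear predictors. The duality between polynomial approximation and moment matching is standard in statistics [11] and complexity theory [12]. We know of no earlier sharp result in this model for two or more hidden layers.

### C. Operator Lipschitz Functions and Query Complexity

The absolute value is not Lipschitz on Hermitian matrices [13]. Aleksandrov and Peller [15] showed that its operator modulus of continuity on a bounded interval has order $\delta\log\log(1/\delta)$. This is the source of our double logarithm. The matrices in Lemma 7 are the classical triangular-truncation example (see [14], [15]). The passage from commutators to matrix differences in Theorem 2 is also standard in that literature.

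Lemma 2 adapts Belovs's reduction from the polynomial method to the adversary method [16]. Lemma 3 borrows robust phase estimation [17], [18], used here with classical coins. The closest earlier upper bounds are quantum algorithms that estimate nested expectations with $\tilde O(1/\epsilon)$ queries, for one nesting [19] or a fixed number of them [20]. Such algorithms yield polynomial approximations through [21]. They do not identify the logarithmic factors or the critical depth.

## III. Local Model Architecture and Training

Logarithms are natural unless marked otherwise, $z_+=\max(z,0)$, and matrix norms are operator norms. The letters $c,C$ denote positive absolute constants, and $c_\ell,C_\ell$ denote positive constants depending only on the loss.

### A. Normalized Deep Architecture

The bottom layer consists of $d$ fixed neurons with outputs $x\in[-1,1]^d$. Fix a 1-Lipschitz activation $\sigma:\mathbb R\to\mathbb R$. Define classes of pre-activations by

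$$
\mathcal G_0=\Big\{b+\sum_j w_jx_j\Big\},\qquad 
\mathcal G_l=\Big\{b+\sum_i w_i\,\sigma(g_i):\ g_i\in\mathcal G_{l-1}\Big\}.
$$

Here all sums are finite, $b\in\mathbb R$ and $\|w\|_1\le1$. The hidden widths are unrestricted. Each $g\in\mathcal G_l$ is 1-Lipschitz in the sup norm, so $|g(x)-g(0)|\le1$.

The networks with $L$ hidden layers are

$$
\mathcal F_L=\Big\{f=b+\sum_i w_i\,(g_i)_+:\ g_i\in\mathcal G_{L-1},\ \|w\|_1\le1,\ \|f\|_\infty\le1\Big\}.
$$

Thus the top hidden layer uses ReLU and the others use $\sigma$. When $\sigma$ is ReLU, these are ordinary ReLU networks, and $\mathcal F_L\subset\mathcal F_{L+1}$ because a ReLU with a large bias passes its input through.

### B. Width-Limited Training

There are $K\ge1$ devices. Device $k$ draws independent samples $(x,y)$ from an unknown law $P_k$ on $[-1,1]^d\times\{\pm1\}$. The risk of a predictor $f$ is

$$
F(f)=\frac1K\sum_{k=1}^K\mathbb E_{P_k}\,\ell(yf(x)).
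$$

**Assumption 1 (Width-limited access).** *For each sample, device $k$ observes $y$ and at most $m_k$ coordinates of $x$ in total. The coordinates may be chosen adaptively. A protocol may process and exchange these observations in any way.*

This covers fixed, rolling and random sub-models, with any number of local steps. It excludes trainable bottom neurons that reveal the raw input, and it excludes revisiting a sample to read further neurons.

**Assumption 2 (Loss).** *The function $\ell:\mathbb R\to[0,\infty)$ is convex, its restriction to $[-1,1]$ is $C^5$, and $\ell'(0)<0$.*

The cross-entropy, squared and hinge losses all qualify. The *error floor* is

$$
\mathcal E=\sup_d\ \inf_{\text{protocol}}\ \sup_{P_1,\dots,P_K}\Big(\mathbb E F(\hat f)-\inf_{f\in\mathcal F_L}F(f)\Big),
$$

where a protocol uses any finite number of samples and outputs a predictor $\hat f$. We write $\mathcal E_\sigma(m,L)$ when all widths equal $m$. Our lower bounds allow an arbitrary $\hat f$, while our upper bounds are attained with $\hat f\in\mathcal F_L$.

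## IV. Global Model Aggregation over Nested Widths

Let $E_m(g)$ be the uniform distance on $[-1,1]^d$ from $g$ to the polynomials of total degree at most $m$. For a network $f$, device $k$ and label $y$, write a best approximation of degree $m_k$ to $\ell(yf(x))$ as

$$
p^{f,k,y}(x)=\sum_{s=0}^{m_k}\ \sum_{j_1,\dots,j_s}c^{f,k,y}_{j_1\dots j_s}\,x_{j_1}\cdots x_{j_s}.
$$

**Algorithm 1 (Nested product aggregation).** Fix a finite set $\mathcal F'\subset\mathcal F_L$. In each of $T$ rounds:

1. The server broadcasts independent uniform indices $J_1,J_2,\ldots\in\{1,\dots,d\}$.
2. Device $k$ draws a sample and uploads $y$ and the products $u_s=x_{J_1}\cdots x_{J_s}$, one for each nested width $0\le s\le m_k$.
3. The server gives each $f\in\mathcal F'$ the score $\frac1K\sum_k\sum_s d^s\,c^{f,k,y}_{J_1\dots J_s}u_s$, using each device's own $y$ and $u_s$.

The output is a network with the least average score.

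**Lemma 1 (Reduction to approximation).** *Under Assumptions 1 and 2,*

$$
\mathcal E\le\frac2K\sum_{k=1}^K\ \sup_d\sup_{f\in\mathcal F_L}E_{m_k}(\ell\circ f).
$$

*Proof.* Fix $d$. The class $\mathcal F_L$ is bounded and equi-Lipschitz, so $\mathcal F'$ can be an arbitrarily fine finite net. The scores are bounded independently of the data laws. Hence their averages converge to their means in $L^1$, uniformly over $\mathcal F'$ and over the laws. The mean score of $f$ is $\frac1K\sum_k\mathbb E_{P_k}p^{f,k,y}(x)$. Since $\mathcal F_L=-\mathcal F_L$, this differs from $F(f)$ by at most half the stated bound. Minimizing it loses at most twice that difference. ∎

## V. Error Floor Analysis

We prove three lemmas for the upper bounds and three for the lower bounds, and then combine them.

### A. Upper Bounds through Commutators

Polynomial degree behaves badly under composition, so we track a different quantity through the layers.

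A *labelled matrix* $\Gamma$ is a finite complex matrix whose rows and columns each carry a point of $[-1,1]^d$. For a function $g$, let $g\Gamma$ and $\Gamma g$ denote multiplication of the rows, respectively the columns, by the values of $g$ at their labels. Put $[g,\Gamma]=g\Gamma-\Gamma g$ and

$$
\omega_g(\delta)=\sup\Big\{\|[g,\Gamma]\|:\ \|\Gamma\|\le1,\ \max_j\|[x_j,\Gamma]\|\le\delta\Big\}.
$$

This is a seminorm in $g$ that vanishes on constants. We use three facts for real $g$. Rescaling $\Gamma$ gives

$$
\omega_g(\lambda\delta)\le\lambda\,\omega_g(\delta)\qquad(\lambda\ge1).\tag{1}
$$

The identity $[e^{i\lambda g},\Gamma]=i\int_0^\lambda e^{isg}[g,\Gamma]e^{i(\lambda-s)g}\,ds$ gives

$$
\|[e^{i\lambda g},\Gamma]\|\le|\lambda|\,\|[g,\Gamma]\|\qquad(\lambda\in\mathbb R).\tag{2}
$$

Finally, suppose every row value of $g$ exceeds every column value by at least $r>0$. Then $\Gamma=\int_0^\infty e^{-sg}[g,\Gamma]e^{sg}\,ds$, so

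$$
\|\Gamma\|\le\|[g,\Gamma]\|/r.\tag{3}
$$

**Lemma 2 (Commutators control approximation).** *For every continuous real $g$ and $n\ge1$, we have $E_{2n+1}(g)\le\frac12\omega_g(2/n)$.*

*Proof.* By the Hahn–Banach and Carathéodory theorems, there are finitely supported probability measures $\mu_0,\mu_1$ that agree on polynomials of degree at most $2n+1$ and satisfy $\int g\,d\mu_1-\int g\,d\mu_0=2E_{2n+1}(g)$.

Both measures induce the same inner product on the polynomials of degree at most $n$. Let $V$ be this space modulo null vectors, and let $U_s:V\to L^2(\mu_s)$ be the natural isometries. Let $\Pi_k$ project onto the orthogonal complement of the degree-$(k-1)$ polynomials within the degree-$k$ polynomials, with $\Pi_0$ projecting onto constants. Set

$$
S=\sum_{k=0}^n\Big(1-\frac kn\Big)\Pi_k,\qquad \Gamma=U_1SU_0^*.
$$

In the orthonormal bases given by the atoms, $\Gamma$ is a labelled matrix with $\|\Gamma\|\le1$.

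Fix $j$. By moment matching, the self-adjoint contraction $X=U_s^*x_jU_s$ does not depend on $s$. It raises degree by at most one, so $\Pi_{k'}X\Pi_k=0$ when $|k-k'|>1$. The range of $S$ has degree at most $n-1$, so $x_jU_sS=U_sXS$. Therefore

$$
[x_j,\Gamma]=U_1(XS-SX)U_0^*=\tfrac1n\,U_1(Y-Y^*)U_0^*,\qquad Y=\sum_{k<n}\Pi_{k+1}X\Pi_k .
$$

The summands of $Y$ have orthogonal domains and orthogonal ranges. Thus $\|Y\|\le1$ and $\|[x_j,\Gamma]\|\le2/n$.

Both $\Gamma$ and $\Gamma^*$ send the constant function $1$ to $1$. Hence $2E_{2n+1}(g)=\langle1,[g,\Gamma]1\rangle\le\omega_g(2/n)$. ∎

**Lemma 3 (The top layer and the loss cost a constant).** *Let $\eta=\frac1m+\sup_{g\in\mathcal G_{L-1}}\omega_g(1/m)$. Under Assumption 2, $E_m(\ell\circ f)\le C_\ell\,\eta$ for every $f\in\mathcal F_L$. The same holds if the top ReLU is replaced by any 1-Lipschitz function $\psi$.*

*Proof.* We first show that, for $g\in\mathcal G_{L-1}$ and every $m\ge1$,

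$$
E_m(\psi\circ g)\le C\epsilon,\qquad \epsilon:=\omega_g(1/m)+1/m.\tag{4}
$$

If $\epsilon>2^{-16}$, a constant approximant suffices. Otherwise let $n\ge0$ be maximal with $2^n\epsilon\le2^{-16}$. For $0\le k\le n$, put $n_k=\lceil20\cdot2^k\epsilon m\rceil$. Since $\epsilon m\ge1$, we have $n_k\le21\cdot2^k\epsilon m\le m$. By (1), (2) and Lemma 2, the functions $\cos(2^kg)$ and $\sin(2^kg)$ are within $1/20$ of polynomials $p_k,q_k$ of degree at most $2n_k+1\le43\cdot2^k\epsilon m$.

Given $x$, at stage $k$ toss $96(n-k+1)$ independent $\pm1$ coins of mean $p_k(x)/2$, and as many of mean $q_k(x)/2$. Let $Z_k$ be the complex number whose real and imaginary parts are twice the two empirical means. Call the stage *good* if both empirical means are within $1/4$ of their expectations. By Hoeffding's inequality, it is bad with probability at most $4e^{-3(n-k+1)}\le4^{-(n-k+1)}$. At a good stage,

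$$
|Z_k-e^{i2^kg(x)}|\le0.55\sqrt2<\sin(\pi/3),
$$

so $\arg Z_k$ is within less than $\pi/3$ of $2^kg(x)$ modulo $2\pi$.

Set $\hat g_{-1}=g(0)$. Let $\hat g_k$ be a point of $2^{-k}(\arg Z_k+2\pi\mathbb Z)$ nearest to $\hat g_{k-1}$, with $\arg0=0$. Then always $|\hat g_k-\hat g_{k-1}|\le2^{-k}\pi$. If stages $0,\dots,k$ are good, induction gives $|\hat g_k-g(x)|<2^{-k}\pi/3$. Indeed, the lattice point that close to $g(x)$ lies within less than $2^{-k}\pi$ of $\hat g_{k-1}$, so it is the one selected. If the first bad stage is $k$, it follows that $|\hat g_n-g(x)|\le9\cdot2^{-k}$. Hence

$$
\mathbb E|\hat g_n-g(x)|\le2^{-n}\frac\pi3+9\sum_{k=0}^n2^{-k}4^{-(n-k+1)}\le C2^{-n}\le C\epsilon .
$$

The estimate $\hat g_n$ depends only on the coin outcomes. Thus $\mathbb E\psi(\hat g_n)$ is a polynomial in $x$, of degree at most

$$
\sum_{k=0}^n192(n-k+1)\cdot43\cdot2^k\epsilon m\le33024\cdot2^n\epsilon m\le m .
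$$

This proves (4).

By (4), (1) and $\|w\|_1\le1$, we have $E_k(f)\le C\eta m/k$ for $1\le k\le m$. Expand $\ell=\sum_j a_j\mathsf T_j$ in Chebyshev polynomials. Assumption 2 gives $a_j=O(j^{-5})$.

For $1\le j\le m$, approximate $f$ within $Cj\eta$ by a polynomial $p$ of degree $\lfloor m/j\rfloor$. Rescale $p$ so that $|p|\le1$, which at most doubles the error. Since $\mathsf T_j$ is $j^2$-Lipschitz on $[-1,1]$, we obtain $E_m(\mathsf T_j\circ f)\le Cj^3\eta$. For $j>m$ this bound is trivial, because $j\eta\ge1$. Summing over $j$ completes the proof. ∎

For $0<\beta\le1/2$, define the seminorm $\|g\|_\beta=\sup_{\delta>0}\omega_g(\delta)/\delta^{1-\beta}$. The next lemma shows that ReLU preserves the exponent $1-\beta$. This is what makes our bound uniform in depth.

**Lemma 4 (Cost of one ReLU layer).** *For every real $g$, we have $\|g_+\|_\beta\le16\log_2(1/\beta)\,\|g\|_\beta$.*

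*Proof.* Fix $\Gamma$ as in the definition of $\omega_g(\delta)$, and any positive $\epsilon\ge\|g\|_\beta\delta^{1-\beta}$. Every submatrix $\Gamma'$ with $\|\Gamma'\|\le s$ satisfies

$$
\|[g,\Gamma']\|\le s\,\omega_g(\delta/s)\le\epsilon s^\beta.\tag{5}
$$

In particular, $\|[g,\Gamma']\|\le\epsilon$.

Sort rows and columns according to whether $g>0$ or $g\le0$. The two diagonal blocks of $[g_+,\Gamma]$ are a submatrix of $[g,\Gamma]$ and zero, so together they have norm at most $\epsilon$. Passing to $\Gamma^*$ exchanges the other two blocks. It therefore suffices to treat the block with $g=a>0$ on rows and $g=-a'\le0$ on columns. There, $[g_+,\Gamma]=a\Gamma$ and $[g,\Gamma]=a\Gamma+\Gamma a'$.

For a submatrix $\Gamma'$ of this block and $r>0$, inequality (3) gives:

- If $a\le r\le a'$ throughout, then $\|a\Gamma'\|\le\epsilon$.
- If $a'\le r\le a$ throughout, then $\|a\Gamma'\|\le\epsilon+\|\Gamma'a'\|\le2\epsilon$.
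- If $a,a'\in[r,2r)$ throughout, then $\|a\Gamma'\|\le\epsilon$.

By induction on $k$, it follows that $\|a\Gamma'\|\le(1+2k)\epsilon$ whenever $a,a'\in[r,2^{2^k}r)$. To see this, split the interval at its geometric midpoint. The block-diagonal part obeys the previous bound, and the block-antidiagonal part has norm at most $2\epsilon$.

Take $k=\lceil2\log_2(1/\beta)\rceil$ and $R=2^{2^k}$, so that $R^{-\beta}\le2^{-1/\beta}\le\beta$. Divide the rows into three groups.

*Rows with $a<\epsilon$.* These contribute at most $\epsilon$, since $\|\Gamma\|\le1$.

*Rows with $\epsilon\le a<R\epsilon$.* Splitting the columns at $a'=\epsilon$ and $a'=R\epsilon$ bounds their contribution by $2\epsilon+(1+2k)\epsilon+\epsilon$.

*Rows with $a\ge R\epsilon$.* Let $\Gamma'$ consist of the rows with $a\in[r,2r)$. Inequality (3) gives $\|\Gamma'\|\le\epsilon/r$. Inserting this in (5) and using (3) again gives $\|\Gamma'\|\le(\epsilon/r)^{1+\beta}$. Summing over $r=2^iR\epsilon$, $i\ge0$, bounds the contribution by

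$$
\frac{2\epsilon R^{-\beta}}{1-2^{-\beta}}\le4\epsilon .
$$

Each off-diagonal block thus has norm at most $(9+2k)\epsilon$. Hence $\|[g_+,\Gamma]\|\le(10+2k)\epsilon\le16\log_2(1/\beta)\,\epsilon$. ∎

### B. Lower Bounds through Spectral Measures

A family $(\mu_t)_{t\in[-1,1]}$ of laws on $\{\pm1\}^d$ is *degree-preserving* if, for every polynomial $p$, the map $t\mapsto\int p\,d\mu_t$ is a polynomial of degree at most $\deg p$.

A function $G:[-1,1]\to\mathbb R$ is a *depth-$l$ profile* if, for every $\eta>0$, there are $d$, $g\in\mathcal G_l$ and a degree-preserving family with

$$
\sup_t\int|g-G(t)|\,d\mu_t\le\eta.
$$

Profiles have oscillation at most $2$, and adding a constant to a profile gives a profile. Averaging independent bits of mean $t$ shows that $G(t)=t$ is a depth-0 profile.

**Lemma 5 (Adding a spectral layer).** *Let $G$ be a depth-$l$ profile, $v$ a unit vector, and $A,H$ Hermitian matrices with $\|A\|+\|H\|\le1$. Then*

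$$
\Psi(t)=\langle v,(\sigma\circ G)(A+tH)\,v\rangle
$$

*is a depth-$(l+1)$ profile.*

*Proof.* Let $g$ and $(\mu_t)$ realize $G$ within $\eta$. Let $\lambda_t$ be the spectral measure of $A+tH$ at $v$, which is a probability measure on $[-1,1]$. Independently for $i=1,\dots,n$, draw $\tau_i\sim\lambda_t$ and then a block $x^{(i)}\sim\mu_{\tau_i}$. The function $\frac1n\sum_i\sigma(g(x^{(i)}))$ belongs to $\mathcal G_{l+1}$, and its mean distance from $\Psi(t)$ is at most $\eta+n^{-1/2}$.

The expectation of a monomial factors over the blocks. A factor of degree $k$ has conditional expectation $q(\tau_i)$ with $\deg q\le k$. Its expectation is $\langle v,q(A+tH)v\rangle$, which has degree at most $k$ in $t$. So the new family is degree-preserving. ∎

**Lemma 6 (Steep profiles force a floor).** *Let $G$ be a depth-$(L-1)$ profile, and put $\Delta=|G(\frac1{10m})-G(0)|$. Under Assumptions 1 and 2, $\mathcal E_\sigma(m,L)\ge c_\ell\Delta$.*

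*Proof.* Put $t_0=0$ and $t_1=1/(10m)$. Replacing $G$ by $-G$ if necessary, assume $G(t_1)>G(t_0)$. For $\deg q\le m$, Bernstein's inequality $|q'(t)|\le m\|q\|_\infty/\sqrt{1-t^2}$ gives $|q(t_1)-q(t_0)|\le\|q\|_\infty/8$.

By Hahn–Banach, this functional is represented by a signed measure $\nu_+-\nu_-$ of total variation at most $1/8$. Taking $q=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $a\le1/16$. The probability measures

$$
\pi_1=\frac{\delta_{t_1}+\nu_-}{1+a},\qquad \pi_0=\frac{\delta_{t_0}+\nu_+}{1+a}
$$

therefore agree on polynomials of degree at most $m$.

Realize $G$ within $\Delta/100$ by $g$ and $(\mu_t)$, and set $Q_s=\int\mu_t\,\pi_s(dt)$. Any function of $m$ bits is a polynomial of degree at most $m$. Hence $Q_0$ and $Q_1$ have identical marginals on every set of $m$ coordinates. Markov's inequality gives

$$
Q_s\big(|g-G(t_s)|\le\Delta/4\big)\ge\tfrac{16}{17}\cdot0.96>0.9.\tag{6}
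$$

Under $P^+$, draw $y$ uniformly, and draw $x\sim Q_1$ if $y=1$ and $x\sim Q_0$ otherwise. Let $P^-$ be $P^+$ with the label negated. Give all devices $P^+$, or give them all $P^-$. Every adaptive sequence of at most $m$ queries per sample has the same law in both cases, and so does $\hat f$. By convexity, the two risks of any predictor average to at least $\ell(0)$. Thus $\mathbb EF(\hat f)\ge\ell(0)$ in one of the two cases.

Now let $h=g-\frac12(G(t_0)+G(t_1))$ and

$$
f=\tfrac12(h+\Delta/4)_+-\tfrac12(h-\Delta/4)_+-\Delta/8\ \in\mathcal F_L .
$$

Then $|f|\le\Delta/8$, and (6) gives $\mathbb E_{P^+}[yf]\ge\Delta/10$. Put $\theta=\min\{1,|\ell'(0)|/\max_{[-1,1]}\ell''\}$. Since $\Delta\le2$, Taylor's theorem shows that the risk of $\pm\theta f$ under $P^\pm$ is at most

$$
\ell(0)-\theta|\ell'(0)|\Delta\big(\tfrac1{10}-\tfrac1{64}\big).
$$

This proves the lemma. ∎

**Lemma 7 (ReLU steepens a profile).** *Let $\sigma$ be ReLU. Let $N$ be an integer with $\kappa:=(\log N-1)/(4\pi)\ge2$, and put $\gamma=3^{-N-1}$ and $r_l=\gamma^{6l}$. For every $l\ge0$, there are a depth-$l$ profile $G_l$ and a number $\Lambda_l\ge(\kappa/2)^l$ such that $G_l|_{[-r_l,r_l]}$ extends holomorphically to a neighborhood of the disc $|z|\le r_l$, with*

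$$
|G_l(z)-\Lambda_lz|\le\Lambda_l|z|^2/r_l\qquad(|z|\le r_l).\tag{7}
$$

*Proof.* Take $G_0(t)=t$. For the induction step, let $a_i=3^{-i}$ for $1\le i\le N$. Let $D_{ij}=1/(j-i)$ for $i\ne j$, and $D_{ii}=0$. Hilbert's inequality states that $\|D\|\le\pi$. Define

$$
A=\operatorname{diag}(a_1,\dots,a_N,-a_1,\dots,-a_N),\qquad 
H=\frac1{2\pi}\begin{pmatrix}0&D\\D^{\mathsf T}&0\end{pmatrix},\qquad v=\frac{\mathbf 1}{\sqrt{2N}} .
$$

Put $r=\gamma^2r_l$. Apply Lemma 5 to $G_l$ with the matrices $rA$ and $H$, and set $G_{l+1}=\Psi-\Psi(0)$.

Let $\mathcal C$ be the circle with diameter $[0,r]$. Its distance from the spectrum of $rA$ is at least $3\gamma r$. For $z\in\mathcal C$ and complex $|t|\le\gamma r$, it follows that $\|(z-rA-tH)^{-1}\|\le1/(\gamma r)$. For real such $t$, the spectrum of $rA+tH$ lies in $(-r,r)$, and $\mathcal C$ encloses exactly its positive part. By (7), $G_l$ has the sign of its argument on $(-r,r)$. Therefore

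$$
\Psi(t)=\frac1{2\pi i}\oint_{\mathcal C}G_l(z)\,\langle v,(z-rA-tH)^{-1}v\rangle\,dz.\tag{8}
$$

This formula extends $\Psi$ holomorphically to $|t|\le\gamma r$. Since $|G_l|\le2\Lambda_lr$ on $\mathcal C$, it gives $|\Psi|\le\Lambda_lr/\gamma$ there.

Split $G_l(z)$ in (8) into $\Lambda_lz$ and a remainder. By the residue theorem, the linear part contributes to $\Psi'(0)$ the amount

$$
\frac{\Lambda_l}{2\pi N}\sum_{i\ne j}\frac1{j-i}\cdot\frac{a_i}{a_i+a_j}
=\frac{\Lambda_l}{2\pi N}\sum_{i<j}\frac1{j-i}\cdot\frac{a_i-a_j}{a_i+a_j}
\ge\frac{\Lambda_l}{4\pi N}\sum_{k=1}^{N-1}\frac{N-k}k\ge\kappa\Lambda_l .
$$

The remainder is at most $\gamma^2\Lambda_lr$ on $\mathcal C$. It contributes at most $\gamma\Lambda_lr/2$ to $|\Psi|$, and hence at most $\Lambda_l/2$ to $|\Psi'(0)|$ by Cauchy's estimate. Thus

$$
\Lambda_{l+1}:=\Psi'(0)\ge(\kappa-\tfrac12)\Lambda_l\ge\tfrac\kappa2\Lambda_l\ge\Lambda_l .
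$$

Finally, for $|t|\le r_{l+1}\le\gamma r/2$, Cauchy's estimates give

$$
|G_{l+1}(t)-\Lambda_{l+1}t|\le\frac{2\Lambda_lr}\gamma\Big(\frac{|t|}{\gamma r}\Big)^2=\frac{2\Lambda_l|t|^2}{\gamma^5r_l}\le\frac{\Lambda_{l+1}|t|^2}{r_{l+1}} .
$$

This is (7) at depth $l+1$. ∎

### C. Main Results

**Theorem 1 (Error floor of deep ReLU networks).** *Let $\sigma$ be ReLU. Under Assumptions 1 and 2, for every $K\ge1$ and $1\le L\le\frac12\log m$,*

$$
\frac{c_\ell}m\Big(c\log\frac{\log m}L\Big)^{L-1}\ \le\ \mathcal E_\sigma(m,L)\ \le\ \frac{C_\ell}m\Big(C\log\frac{\log m}L\Big)^{L-1}.\tag{9}
$$

*In particular, the floor is $\Theta((\log\log m)^{L-1}/m)$ for fixed $L$. For any sequence of depths $L=L(m)\ge1$, the floor is $m^{-1+o(1)}$ if and only if $L=o(\log m)$.*

*Proof.* Put $u=(\log m)/L\ge2$.

For the upper bound, take $\beta=1/u$. Since $\omega_{x_j}(\delta)\le\min(\delta,2)$, we have $\|x_j\|_\beta\le2$. Biases and combinations with $\|w\|_1\le1$ do not increase the seminorm. Lemma 4 therefore gives, for $g\in\mathcal G_{L-1}$,

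$$
\omega_g(1/m)\le2(16\log_2u)^{L-1}m^{\beta-1}=\frac{2e^L}m(16\log_2u)^{L-1}.
$$

Now apply Lemmas 3 and 1.

For the lower bound, suppose first that $u$ exceeds a large absolute constant $u_0$. In Lemma 7 take $N=\lfloor u/7\rfloor-1$. Then $\kappa\ge2$, $\kappa/2\ge c\log u$, and $r_{L-1}\ge3^{-(6/7)\log m}\ge1/m$. By (7),

$$
G_{L-1}\big(\tfrac1{10m}\big)-G_{L-1}(0)\ge\frac{(c\log u)^{L-1}}{20m},
$$

and Lemma 6 applies. If $u\le u_0$, use the profile $G(t)=t=(t+1)_+-1$, which is available at every depth and gives a floor of at least $c_\ell/m$. Decreasing $c$ so that $c\log u_0\le1$ completes (9).

If $L=o(\log m)$, then $u\to\infty$ and $L\log(C\log u)=o(\log m)$. The floor is then $m^{-1+o(1)}$. Otherwise, $L\ge\alpha\log m$ infinitely often for some $\alpha\in(0,1/2]$, which we may take so small that $c\log(1/\alpha)\ge e$. The classes $\mathcal F_L$ increase with $L$. Applying (9) at depth $\lfloor\alpha\log m\rfloor$ gives a floor of at least $c_\ell e^{-2}m^{-1+\alpha}$ infinitely often. ∎

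To treat other activations, define the local operator modulus of continuity

$$
\Omega_\sigma(\delta)=\sup\|\sigma(A+bI)-\sigma(B+bI)\|.
$$

The supremum runs over $b\in\mathbb R$ and Hermitian matrices of any size with $\|A\|,\|B\|\le1/2$ and $\|A-B\|\le\delta$.

**Theorem 2 (General activations).** *Let $\sigma$ be 1-Lipschitz, and let Assumptions 1 and 2 hold.*

*(a) For every $m\ge1$,*

$$
c_\ell\,\Omega_\sigma(1/m)\le\mathcal E_\sigma(m,2)\le C_\ell\big(\Omega_\sigma(1/m)+1/m\big).
$$

*(b) Suppose $\sigma'$ is the characteristic function of a probability measure, as it is for $\tanh$, $\arctan$ and $\sin$. Then $\mathcal E_\sigma(m,L)\le C_\ell/m$ for all $m$ and $L$. This remains true if the top hidden layer also uses $\sigma$. For $\tanh$ with a top ReLU layer and $L\le m^2$, also $\mathcal E_\sigma(m,L)\ge c_\ell/m$.*

*Proof.* (a) For the lower bound, take $A,B,b$ as in the definition of $\Omega_\sigma(1/m)$. Cut the segment from $A$ to $B$ into 20 equal pieces. For one piece, with endpoints $A',B'$,

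$$
\|\sigma(A'+bI)-\sigma(B'+bI)\|\ge\tfrac1{20}\|\sigma(A+bI)-\sigma(B+bI)\|.
$$

Let $v$ be a unit eigenvector attaining the norm on the left, and put $H=10m(B'-A')$, so that $\|H\|\le1/2$. Apply Lemma 5 to $G(t)=t+b$ with $A',H,v$, and then apply Lemma 6.

For the upper bound, Lemmas 1 and 3 reduce the claim to

$$
\omega_{\sigma(h)}(\delta)\le C(\Omega_\sigma(\delta)+\delta)\qquad(h\in\mathcal G_0).
$$

Take $\Gamma$ as in the definition of $\omega$, so that $\|[h,\Gamma]\|\le\delta$. Cover the range of $h$ by four consecutive intervals of length $1/2$. This cuts $\Gamma$ into 16 blocks $\Gamma'$.

If the row and column intervals are neither equal nor adjacent, (3) applied to $\pm h$ gives $\|\Gamma'\|\le2\delta$. Hence $\|[\sigma(h),\Gamma']\|\le4\delta$.

Otherwise, all the values of $h$ on the block lie within $1/2$ of some $b$. Let $A$ be the diagonal matrix listing $h-b$ on the rows and then on the columns. Set

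$$
Z=\frac12\begin{pmatrix}0&\Gamma'\\\Gamma'^*&0\end{pmatrix},\qquad B=e^{iZ}Ae^{-iZ},\qquad W=\sigma(A+bI).
$$

Then $\|A-B\|\le\|[A,Z]\|\le\delta$. Expanding the exponential and using $\|Z\|\le1/2$ gives

$$
\Omega_\sigma(\delta)\ge\|[W,e^{iZ}]\|\ge(2-e^{1/2})\|[W,Z]\|\ge\tfrac16\|[\sigma(h),\Gamma']\|.
$$

Summing over the blocks proves the claim.

(b) Write $\sigma(z)=\sigma(0)+\int\frac{e^{i\lambda z}-1}{i\lambda}\,\varrho(d\lambda)$ for a probability measure $\varrho$, with the integrand read as $z$ at $\lambda=0$. By (2), $\omega_{\sigma(g)}\le\omega_g$. Hence $\omega_g(\delta)\le\delta$ for every $g\in\mathcal G_l$ and every $l$. Lemmas 3 and 1 give the upper bound, for either top layer.

For the lower bound, Lemma 5 with the scalars $A=0$ and $H=1$ shows that the $(L-1)$-fold iterate of $\tanh$ is a profile. Since $t-t^3/3\le\tanh t\le t$ for $t\ge0$, its value at $1/(10m)$ is at least $1/(20m)$ when $L\le m^2$. Apply Lemma 6. ∎

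The theorems have the following consequences.

**Moderate depth is nearly free.** For $L=o(\log m)$, the best protocol has floor $m^{-1+o(1)}$. The $m^{-1/2}$ error of a sampled sub-network is therefore not a fundamental limit.

**Logarithmic depth separates activations.** At depth $\lceil\log m\rceil$, ReLU networks have floor at least $m^{-1+c}$ for large $m$, while tanh networks have floor $O(1/m)$. Both activations have Lipschitz constant one, so that constant cannot explain the difference.

**Better channels do not lower the floor.** The lower bounds allow perfect communication. Conversely, suppose each upload is decoded in full with a fixed positive probability, independently across uploads and of the data. Then Algorithm 1 can discard incomplete rounds and reach the same floor.

The proofs also cover mixed device populations.

**Proposition 1 (Heterogeneous widths and non-IID data).** *Let $\sigma$ be ReLU, and let Assumptions 1 and 2 hold. Write $\underline e(m)$ and $\overline e(m)$ for the two bounds in (9). Allow $m_k=\infty$ for full-width devices, with $\underline e(\infty)=\overline e(\infty)=0$, and assume $L\le\frac12\log m_k$ for all $k$. If $q(m)$ is the fraction of devices with $m_k\le m$, then*

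$$
\max_k\,q(m_k)\,\underline e(m_k)\ \le\ \mathcal E\ \le\ \frac1K\sum_{k=1}^K\overline e(m_k).
$$

*Proof.* The upper bound follows from Lemma 1 as in Theorem 1, with full-width devices reporting exact losses. For the lower bound, fix a finite $m=m_k$. Give the devices of width at most $m$ the law $P^\pm$ of Lemma 6. The network $f$ in that lemma takes both signs, so it vanishes at some $x^\circ\in[-1,1]^d$. Give the other devices $x=x^\circ$ and a uniform label. They learn nothing about the hidden sign. Their risk is at least $\ell(0)$ for every predictor and equals $\ell(0)$ for $\pm\theta f$. The gap of Lemma 6 thus persists with the factor $q(m)$. ∎

The same construction shows that the logarithmic factors in quantum nested Monte Carlo [19] cannot all be removed in the query model.

**Proposition 2 (Quantum evaluation of nested averages).** *Let $\sigma$ be ReLU and fix $l\ge1$. There is $c_l>0$ such that, for all large $n$, some $g\in\mathcal G_l$ has the following property. No quantum algorithm making $n$ queries to $x\in\{\pm1\}^d$ estimates $g(x)$ within $c_l(\log\log n)^l/n$ with probability at least $2/3$ for every $x$.*

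*Proof.* Take $m=2n$ and $L=l+1$ in the proof of Theorem 1. Let $g,Q_0,Q_1,\Delta$ be as in Lemma 6, and choose $c_l$ so that the stated accuracy is below $\Delta/4$. Threshold the estimate at $\frac12(G(t_0)+G(t_1))$. By (6), the resulting test accepts with probability above $0.6$ under $Q_1$ and below $0.4$ under $Q_0$. But the acceptance probability of an $n$-query quantum algorithm is a polynomial of degree at most $2n$ in $x$ [21]. It therefore has the same mean under both laws, a contradiction. ∎

## VI. Conclusion

We studied federated learning of ℓ₁-normalized networks by devices that observe $m$ neurons of a fixed bottom layer per sample. For smooth convex losses and fixed depth, each ReLU layer after the first multiplies the optimal error floor by a factor of order $\log\log m$. These factors become a polynomial loss exactly at logarithmic depth, and they are absent for tanh.

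Several questions remain. Our constants are far from tight, so the double logarithm is an asymptotic statement, and the two sides of (9) differ by a factor exponential in $L$. We have not determined the exponent of the ReLU floor at or beyond logarithmic depth. Algorithm 1 searches a net of networks and may need a very large number of rounds. It is open how closely gradient-based multi-width training can approach the floor of a deep network with limited resources.
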